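# Graph Convolution at Unbounded Depth Under Probabilistic Error Model: The Critical Dimension Is Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensitivity bounds for graph convolutional networks (GCNs) grow with the number of propagation steps. We ask on which graphs random edge errors remain harmless at every depth, and answer the question for the simple GCN in terms of isoperimetric dimension. On every bounded-degree graph of dimension greater than two, deleting edges with probability $\epsilon_1$ causes a worst-case mean-square error of exact order $\epsilon_1$, with constants independent of the depth and of the graph size. No symmetry or spectral gap is needed. The statement fails in dimension two, where a vanishing deletion rate can cause an error as large as the signal. Added edges behave differently: above dimension two, their tolerable fraction has the order of the algebraic connectivity. We also show that an infinite transitive graph tolerates deletions at every depth exactly when its growth is superlinear.**

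***Index Terms*—Graph neural network, probabilistic error model, stability, isoperimetric dimension, percolation**

## I. INTRODUCTION

A graph convolutional network (GCN) spreads node features by applying a graph shift operator (GSO) repeatedly [1]. The simple GCN (SGCN) [2] applies the $K$th power of the augmented normalized adjacency matrix and then a classifier. If the graph is observed with errors, the same wrong edges are used in all $K$ steps, so their effect may accumulate.

Wang, Ollila and Vorobyov [3] study this effect under the error model of [4], which deletes and adds edges independently. Their bound is proportional to $K$ times the spectral norm of the GSO error. In their experiments, however, deletions do little harm, and the larger of the two depths performs better. Additions do more harm, which they attribute partly to the larger number of added edges. This suggests a question. *On which graphs does the effect of the errors fail to accumulate at all, and is the answer the same for both kinds of error?*

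The bounds in [5]–[7] also pass through an operator norm and grow with the depth or with the Lipschitz constant of the filter. In [8], edges are resampled at each shift, and the mean-square bound depends on the graph size and on a Lipschitz constant. The analysis in [9] averages over signals and retains a factor that grows with the number of layers. Spectral sparsification by independent sampling [10] needs degrees of order $\log N$, where $N$ is the number of nodes.

Random deletion is bond percolation. On the lattice $\mathbb Z^d$, homogenization compares diffusion before and after percolation [11], [12], using the translation structure. On general graphs, the results we know concern coarser properties. Isoperimetric inequalities survive when minimal cuts are few [13], and an infinite cluster exists at small deletion rates if the dimension exceeds four [14] or two [15]. These properties do not show that the propagated signal stays close to the original one.

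In this paper, we prove that it does. Theorem 1 bounds the error at all depths through a ratio of spanning tree counts. Theorem 2 shows that this ratio is bounded in dimension greater than two, and finds the tolerable level of each kind of error. Theorem 3 shows that the threshold two is sharp, and gives a class of stable graphs at and below it. To our knowledge, no bound independent of both depth and size was known under an isoperimetric assumption alone.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For an index set $F$, $\theta_F$ is a subvector and $Q_F$ is a principal submatrix. A *$p$-random set* contains each element independently with probability $p$. The edges leaving a node set $U$ form the set $\partial U$.

## II. PRELIMINARIES

### A. Graph Neural Network

Let $G=(\mathcal V,\mathcal E)$ be a connected, undirected and unweighted graph with $N\ge2$ nodes, adjacency matrix $A$ and degrees $d_i$. Let $B$ be an oriented node–edge incidence matrix. The Laplacian is $L=BB^T$, and its second smallest eigenvalue $\lambda_2$ is the algebraic connectivity. A *flow* is a vector $\theta\in\mathbb R^{\mathcal E}$. Its *divergence* is $B\theta$, and its *energy* is $\|\theta\|^2$.

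With $M=\operatorname{diag}(d_i+1)$, the GSO is
$$S=M^{-1/2}(A+I)M^{-1/2}=I-M^{-1/2}LM^{-1/2}.$$
The SGCN output is $Y=\sigma(S^KXH)$, with features $X$, weights $H$ and the row-wise softmax $\sigma$.

### B. Probabilistic Graph Error Model

Each edge is deleted with probability $\epsilon_1$, and each non-edge is added with probability $\epsilon_2$, all independently [3], [4]. Hats denote quantities computed from the resulting graph $\hat G$. We put $\eta=N\epsilon_2$, which bounds the expected number of added edges at a node. Our object is the *sensitivity at unbounded depth*,
$$\Sigma(G;\epsilon_1,\epsilon_2)=\sup_{K\ge1}\ \sup_{\|x\|=1}\ \mathbb E\|(\hat S^K-S^K)x\|^2\le4 .$$

The signal must be fixed before the errors are drawn. Indeed, $[S^K]_{ii}\le1/2$ for all $K\ge1$, so a single isolated node in $\hat G$ forces $\|\hat S^K-S^K\|\ge1/2$.

### C. Graph Parameters

For $d>1$ and $\phi>0$, we write $G\in\mathcal I(d,\phi,\Delta)$ if all degrees are at most $\Delta$ and
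$$|\partial U|\ge\phi|U|^{1-1/d}\quad\text{whenever } |U|\le N/2. \tag{1}$$
We then say that $G$ has *dimension $d$*. The grid $\{1,\dots,n\}^d$ belongs to $\mathcal I(d,1,2d)$ [16]. Throughout, $C$ denotes constants that depend only on $(d,\phi,\Delta)$.

An edge set $F$ is *removable* if $G-F$ is connected. Let $\tau$ count spanning trees, and let $\kappa=\kappa(G)\ge1$ be the least number such that
$$\tau(G-F)\ge\kappa^{-|F|}\,\tau(G)\quad\text{for every removable }F. \tag{2}$$
The largest effective resistance $r_{\max}$ is the least number such that $(f_i-f_j)^2\le r_{\max}f^TLf$ for all $f$, $i$ and $j$.

## III. MAIN RESULTS

**Theorem 1.** *Let $G\in\mathcal I(d,\phi,\Delta)$ with $d>1$. For all $\epsilon_1,\epsilon_2\in[0,1]$,*
$$\Sigma(G;\epsilon_1,\epsilon_2)\le C\Big(\kappa(G)\,\epsilon_1+\frac{N\epsilon_2}{\lambda_2}\Big). \tag{3}$$

**Proof.** See Appendix A.

The depth does not appear in (3), and the deletion term does not involve the spectral gap. The proof reroutes the flow that the deleted edges would have carried. Detours may be long, and rare groups of deletions may create very narrow bottlenecks. Condition (2) controls their total cost on average. We next bound $\kappa$ in two cases.

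### A. Case 1: Dimension Greater Than Two

**Theorem 2.** *Every connected graph satisfies $\kappa\le144\max\{1,r_{\max}\}$. If $G\in\mathcal I(d,\phi,\Delta)$ with $d>2$, then $\kappa\le C$ and*
$$(\Delta+1)^{-4}\epsilon_1\le\Sigma(G;\epsilon_1,0)\le C\epsilon_1. \tag{4}$$
*For the same graphs and $\eta>0$,*
$$1-\sqrt\eta-C(\lambda_2/\eta)^{1/3}\le\sqrt{\Sigma(G;0,\epsilon_2)}\le C\sqrt{\eta/\lambda_2}. \tag{5}$$

**Proof.** See Appendix B.

By (4), any $o(N)$ random deletions are harmless at every depth. By (5), $m$ random additions are harmless if $m\ll\lambda_2N$, but can cause an error as large as the signal if $\lambda_2N\ll m\ll N$. Thus additions can be far worse than deletions even in equal numbers. The ratio of the two tolerances has the order of $\lambda_2$.

### B. Case 2: Dimension at Most Two

**Theorem 3.** *(a) There are arbitrarily large graphs $G\in\mathcal I(2,\frac14,6)$ such that, for all $\epsilon_1>0$,*
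$$\sqrt{\Sigma(G;\epsilon_1,0)}\ge1-C\sqrt{\epsilon_1}-C(\epsilon_1^2\log N)^{-1/4}. \tag{6}$$
*(b) If the columns of an integer matrix $Z$ span the cycle space $\ker B$, then $\kappa\le\max\{1,\|Z\|^2\}$. In particular, $\kappa\le\ell m$ if this space is spanned by cycles of length at most $\ell$ that together use each edge at most $m$ times.*

**Proof.** See Appendix C.

The graphs in (a) also satisfy (1) for every $d<2$. Hence, for $\phi\le1/4$ and $\Delta\ge6$,
$$\lim_{\epsilon_1\to0}\ \sup_{G\in\mathcal I(d,\phi,\Delta)}\Sigma(G;\epsilon_1,0)=0\quad\text{if and only if}\quad d>2 .$$
By (b), a spanning family of short cycles restores stability for every $d>1$. The two cases together settle transitive graphs, with signals in $\ell^2(\mathcal V)$.

**Corollary 1.** *Let $G$ be an infinite connected vertex-transitive graph of finite degree $\Delta$. If the volume of its balls grows superlinearly, then $\Sigma(G;\epsilon_1,0)\le C_G\,\epsilon_1$. Otherwise, $\Sigma(G;\epsilon_1,0)\ge1/(\Delta+1)$ for every $\epsilon_1>0$.*

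**Proof.** See Appendix D.

### C. The Stability of SGCN

As in [3], let $\hat Y=\sigma(\hat S^KX\hat H)$, where the retrained weights satisfy $\|\hat H-H\|\le\delta_H$.

**Corollary 2.** *If $G\in\mathcal I(d,\phi,\Delta)$ with $d>2$, then for every $K$,*
$$\big(\mathbb E\|\hat Y-Y\|_F^2\big)^{1/2}\le\|X\|_F\Big(\delta_H+C\|H\|\sqrt{\epsilon_1+N\epsilon_2/\lambda_2}\Big).$$

**Proof.** The softmax is 1-Lipschitz, and its two inputs differ by $\hat S^KX(\hat H-H)+(\hat S^K-S^K)XH$. Use $\|\hat S\|\le1$ for the first term. For the second, apply Theorems 1 and 2 to each column of $XH$. ∎

This replaces the term $K\|\hat S-S\|$ in [3, Corollary 1] by one that is independent of $K$.

## IV. EXAMPLES

The following examples are analytical. No simulations are used.

### A. Cubic Grid

The cubic grid has dimension three and $\lambda_2\asymp N^{-2/3}$. Deleting about $N/\log N$ random edges gives $\Sigma=O(1/\log N)$. Adding only about $N^{1/3}\log N$ random edges gives $\Sigma\ge1-o(1)$.

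### B. Square Grids

The unit squares span the cycle space of the square grid, so $\kappa\le8$ and $\Sigma(G;\epsilon_1,0)\asymp\epsilon_1$. The graphs of Theorem 3(a) are stacks of these stable grids, joined by widely spaced vertical lines. When a line is cut, its flow must reach another line through the grids, at a cost that grows with the spacing.

## V. CONCLUSION AND DISCUSSION

An isoperimetric inequality prevents random deletions from accumulating over the depth of an SGCN exactly when its dimension exceeds two. In that range, the tolerance to additions is set by the algebraic connectivity.

The results assume bounded degrees and linear propagation, and the constants are not optimized. We do not know whether (4) holds with activations between the propagation steps, or with the supremum over $K$ inside the expectation.

## APPENDIX A: PROOF OF THEOREM 1

### 1) Inverting a random principal submatrix

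Means of inverse matrices are explicit under determinantal sampling [17]. We need a bound under independent sampling. The proof combines pipage rounding [18] with sequential conditioning, which Lyons and Steif [19] used to compare determinantal and product measures.

**Lemma 1.** *Let $0\prec Q\preceq I$, with $\det Q_F\ge\kappa^{-|F|}$ for all index sets $F$. Fix $\theta$ and put $\Phi(F)=\theta_F^TQ_F^{-1}\theta_F$. If $\mathcal Y$ is $p$-random and $\alpha=\kappa p\le1/16$, then $\mathbb E\,\Phi(\mathcal Y)\le4\alpha\|\theta\|^2$.*

**Proof.** For any factorization $Q=\Gamma\Gamma^T$,
$$\Phi(F)=\min\{\|y\|^2:(\Gamma y)_F=\theta_F\}. \tag{7}$$
Thus $\Phi$ is nondecreasing in $F$.

Consider the vectors $z$ that satisfy $\sum_{i\in F}z_i\le\log\det Q_F$ for all $F$. Call $F$ *tight* if equality holds. The Hadamard–Fischer inequality
$$\det Q_{F\cup F'}\det Q_{F\cap F'}\le\det Q_F\det Q_{F'}$$
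shows that unions and intersections of tight sets are tight. Let $\mathcal P$ be the compact set of feasible vectors for which the full index set is tight.

Feasible vectors have $z_i\le\log Q_{ii}\le0$. Let $\Psi(z)$ be the mean of $\Phi$ when the indices are selected independently with probabilities $p_i=\alpha e^{z_i}$. The constant vector $-\log\kappa$ is feasible and gives $p_i=p$. Raise its coordinates one at a time as far as feasibility allows. Every index then lies in a tight set, so the result is in $\mathcal P$. By monotonicity, $\mathbb E\,\Phi(\mathcal Y)\le\max_{\mathcal P}\Psi$.

As a function of two of the probabilities,
$$\Psi=a_0+a_1p_i+a_2p_j+a_3p_ip_j,\qquad a_1,a_2\ge0 .$$
The move $(z_i,z_j)\mapsto(z_i+s,z_j-s)$ preserves $p_ip_j$, so $\Psi$ is convex in $s$.

Choose a maximizer $z\in\mathcal P$ of largest Euclidean norm. Suppose that no tight set contains exactly one of two indices $i\ne j$. Then small moves with either sign of $s$ stay in $\mathcal P$. By convexity both give maximizers, and one has larger norm, a contradiction.

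It follows that a maximal chain of tight sets grows by one index at a time. Otherwise, some consecutive members $F\subset F'$ differ by at least two indices. A tight set $F''$ separates two of these indices, and $F\cup(F''\cap F')$ lies strictly between $F$ and $F'$.

Order the indices along such a chain, and let $\Gamma$ be the lower triangular Cholesky factor of $Q$. Tightness gives $e^{z_i}=\Gamma_{ii}^2$. Let $\Gamma'$ be the strictly lower part of $\Gamma$, so that $\|\Gamma'\|\le2$. With selection indicators $\xi_i$ of mean $\alpha\Gamma_{ii}^2$, define recursively
$$y_i=\xi_i\,(\theta-\Gamma'y)_i/\Gamma_{ii}.$$
This vector is admissible in (7) for the selected set. Since $\xi_i$ is independent of $(\Gamma'y)_i$,
$$\mathbb E\|y\|^2=\alpha\,\mathbb E\|\theta-\Gamma'y\|^2\le2\alpha\|\theta\|^2+8\alpha\,\mathbb E\|y\|^2 .$$
Hence $\Psi(z)\le\mathbb E\|y\|^2\le4\alpha\|\theta\|^2$. ∎

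### 2) Protecting a spanning tree

Lemma 1 cannot yet be applied, because the deleted edges may disconnect the graph. The next lemma lets us protect a spanning tree at the cost of a constant factor in the deletion rate. It adapts Karger's random contraction [20]. Call $U$ *small* if $|U|\le N/2$.

**Lemma 2.** *There are $\beta=\beta(d,\phi)>0$ and a random spanning tree $T$ such that, for every family $\mathcal F$ of removable sets and a $\beta$-random edge set $\mathcal Z$,*
$$\mathbb P(\exists F\in\mathcal F:F\subseteq\mathcal Z)\le\mathbb P(\exists F\in\mathcal F:F\cap T=\emptyset).$$

**Proof.** Start from the empty forest $T_0$. Given $T_t$, take a smallest small component $U$, with a fixed rule for ties, and add a uniformly random edge of $\partial U$. Let $T=T_{N-1}$. The *level* of a step is $j=\lfloor\log_2|U|\rfloor$. The chosen component at least doubles or ceases to be small, so each node lies in a chosen component at most once per level.

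Put
$$n_j=\max\{2,\phi2^{j(1-1/d)}\},\qquad q_j=n_j^{-1/(n_j-1)},\qquad\beta=\prod_{j\ge0}q_j^2 .$$
Since $d>1$, we have $\beta>0$. At a step of level $j$ with $n=|\partial U|$,
$$q_j^k\le1-k/n\qquad(k=0,\dots,n-1). \tag{8}$$
This is trivial for $n=1$. For $n\ge2$, (1) gives $n\ge n_j$, and hence $q_j\le n^{-1/(n-1)}$. The convex function $k\mapsto n^{-k/(n-1)}$ agrees with $1-k/n$ at $k=0$ and $k=n-1$, which proves (8).

Give each edge one coin for each of its endpoints and each level $j$, with success probability $q_j$. The coins are independent of each other and of the forest process. A step of level $j$ *spends* the level-$j$ coin of each edge of $\partial U$ at its endpoint in $U$. No coin is spent twice.

Let $\mathcal Z_t$ consist of the edges outside $T_t$ whose unspent coins all succeed. Let $\Omega_t$ be the event that $\mathcal Z_t$ contains a member of $\mathcal F$. The set $\mathcal Z_0$ is $\beta$-random, and $\mathcal Z_{N-1}$ avoids $T$. It therefore suffices to prove $\mathbb P(\Omega_t)\le\mathbb P(\Omega_{t+1})$.

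Condition on $T_0,\dots,T_t$ and on all coins except the $n$ about to be spent. Let $\mathcal F'$ consist of the members of $\mathcal F$ that avoid $T_t$ and whose other unspent coins all succeed. If $\mathcal F'$ is empty, neither event occurs. Otherwise, let $k$ be the number of edges of $\partial U$ that belong to every member of $\mathcal F'$. A removable set cannot contain $\partial U$, so $k\le n-1$.

The event $\Omega_t$ requires the coins of these $k$ edges to succeed, so its conditional probability is at most $q_j^k$. The event $\Omega_{t+1}$ occurs exactly when the new tree edge is not one of them, which has probability $1-k/n$. Now apply (8). ∎

Call a small set $U$ a *side* if both $U$ and its complement are connected. By (1), a side with $|\partial U|=k$ has at most $m_k=(k/\phi)^{d/(d-1)}$ nodes. We claim that, for every node $i$,
$$\#\{\text{sides }U\ni i:|\partial U|=k\}\le m_k\beta^{1-k}. \tag{9}$$
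Indeed, $\partial U$ minus one edge is removable. By Lemma 2, $T$ avoids it with probability at least $\beta^{1-k}$, and then $U$ is a component of $T-e$ for some tree edge $e$. Any two such components are nested, are disjoint, or cover $\mathcal V$. The small ones containing $i$ are therefore nested, and at most $m_k$ of them have at most $m_k$ nodes. Taking expectations proves (9).

For uniformly transient graphs, an exponential cut count is due to [15]. The count (9) is only a tool here, and we claim no priority for it.

### 3) Rerouting a flow

**Lemma 3.** *Let $\mathcal D$ be the set of deleted edges, and assume $\kappa\epsilon_1\le\beta/16$. For every fixed flow $\theta$, there is a random flow $\psi$ with $\psi_{\mathcal D}=\theta_{\mathcal D}$ and*
$$\mathbb E\|\psi\|^2\le C\kappa\epsilon_1\|\theta\|^2,\qquad\mathbb E\|B\psi\|^2\le C\epsilon_1\|B\theta\|^2 .$$

**Proof.** Let $Q=I-B^TL^\dagger B$ be the orthogonal projector onto $\ker B$. The matrix-tree theorem and Sylvester's determinant identity give
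$$\det Q_F=\tau(G-F)/\tau(G).$$
For removable $F$, the quantity $\Phi(F)=\theta_F^TQ_F^{-1}\theta_F$ is the least energy of a divergence-free flow that equals $\theta$ on $F$.

Write $\mathcal D=\mathcal Y\cap\mathcal Z$, where $\mathcal Y$ is $(\epsilon_1/\beta)$-random, $\mathcal Z$ is $\beta$-random, and $\mathcal Y,\mathcal Z,T$ are independent. Given $\mathcal Y$, apply Lemma 2 to the removable sets $F\subseteq\mathcal Y$ with $\Phi(F)>s$, and integrate over $s>0$. This gives the first inequality in
$$\mathbb E\max_{\substack{F\subseteq\mathcal D\\ \text{removable}}}\Phi(F)\le\mathbb E\,\Phi(\mathcal Y\setminus T)\le\frac{4\kappa\epsilon_1}{\beta}\|\theta\|^2. \tag{10}$$
For the second, condition on $T$. Every subset of $\mathcal E\setminus T$ is removable, so (2) allows us to apply Lemma 1 to $Q_{\mathcal E\setminus T}$.

Choose a maximal removable set $F\subseteq\mathcal D$, and let $J=\mathcal D\setminus F$. Let $\psi'$ be the divergence-free flow that attains $\Phi(F)$. Define $\psi=\theta$ on $J$ and $\psi=\psi'$ elsewhere. Then $\psi_{\mathcal D}=\theta_{\mathcal D}$ and $\|\psi\|^2\le\Phi(F)+\|\theta_{\mathcal D}\|^2$. The first bound follows from (10).

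By maximality, each $e\in J$ is a bridge of $G-F$. It cuts off a side $U_e$ with $\partial U_e\subseteq F\cup\{e\}\subseteq\mathcal D$, and different edges give different sides. Put $f=B\theta$. The flow $\theta-\psi'$ has divergence $f$ and vanishes on $F$, so
$$(\theta_e-\psi'_e)^2=\Big(\sum_{i\in U_e}f_i\Big)^2\le|U_e|\sum_{i\in U_e}f_i^2 .$$
Now $B\psi=B(\psi-\psi')$, where $\psi-\psi'$ is supported on $J$, and $\|B\|^2\le2\Delta$. Summing over all sides and using (9), we get
$$\mathbb E\|B\psi\|^2\le2\Delta\|f\|^2\sum_{k\ge1}m_k^2\beta^{1-k}\epsilon_1^k\le C\epsilon_1\|f\|^2 .\qquad∎$$

### 4) Resolvents

Since $\Sigma\le4$ and $\lambda_2\le2\Delta$, we may assume $\kappa\epsilon_1\le\beta/16$ and $\eta\le1/2$. Put $\delta=\kappa\epsilon_1+\eta/\lambda_2$. For $t>0$, let
$$R=(I+t(I-S))^{-1}=M^{1/2}(M+tL)^{-1}M^{1/2}.$$
We show that, uniformly in $t$,
$$\mathbb E\|(\hat R-R)x\|^2\le C\delta\qquad(\|x\|=1). \tag{11}$$

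Let $u=M^{-1/2}Rx$ and $\theta=tB^Tu$. Then $u^TMu+t\,u^TLu=x^TRx\le1$. Consequently $\|u\|\le1$ and $\|\theta\|^2\le t$. Also $B\theta=M^{1/2}(x-Rx)$, so $\|B\theta\|^2\le\Delta+1$. Take $\psi$ from Lemma 3.

Let $L_-$ and $L_+$ be the Laplacians of the deleted and added edges. The vector $w=\hat M^{-1/2}\hat Rx-u$ satisfies
$$(\hat M+t\hat L)w=g+tL_-u-tL_+u,\qquad g=(\hat M^{1/2}-M^{1/2})x+(M-\hat M)u .$$
Moreover, $tL_-u=B\psi-B\psi^\circ$, where $\psi^\circ$ is $\psi$ set to zero on $\mathcal D$. Multiply the equation by $w^T$. Since $\hat M\succeq I$ and $\hat L=(L-L_-)+L_+$, the Cauchy–Schwarz inequality gives
$$w^T(\hat M+t\hat L)w\le\|g+B\psi\|^2+\|\psi\|^2/t+t\,u^TL_+u. \tag{12}$$

Lemma 3 bounds the means of $\|B\psi\|^2$ and $\|\psi\|^2/t$ by $C\delta$. Since $\mathbb E(\hat d_i-d_i)^2\le\Delta^2\epsilon_1+\eta+\eta^2$, the vectors $g$ and $(\hat M^{1/2}-M^{1/2})u$ have mean-square norm at most $C\delta$. Finally,
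$$t\,\mathbb E\,u^TL_+u\le t\epsilon_2\sum_{i<j}(u_i-u_j)^2\le\frac{\eta}{\lambda_2}\,t\,u^TLu\le\frac\eta{\lambda_2}.$$
As $(\hat R-R)x=\hat M^{1/2}w+(\hat M^{1/2}-M^{1/2})u$, (12) proves (11).

### 5) Powers

Suppose that a component of the graph of added edges has more edges than nodes. It then contains a path with two further edges, each joining an end of the path to a node on it. This has probability at most $\sum_{k\ge1}N^kk^2\epsilon_2^{k+1}\le C\eta$, so it contributes at most $C\delta$ to $\Sigma$.

Outside this event, $\hat G$ can be oriented with out-degrees at most $\Delta+1$. Apply $f_i^2+f_j^2\le3f_i^2+2(f_i+f_j)^2$ to each edge $i\to j$. This gives
$$f^T\hat Mf\le(2\Delta+2)\Big(2\|f\|^2+\sum_{ij\in\hat{\mathcal E}}(f_i+f_j)^2\Big)=(2\Delta+2)f^T(\hat M+\hat A+I)f .$$
Hence the spectrum of $\hat S$, and likewise that of $S$, lies in
$$[-1+2\gamma,\,1],\qquad\gamma=1/(4\Delta+4). \tag{13}$$

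Take $t=K$ and $a=1+1/K$. Then $\hat S-S=K(aI-\hat S)(\hat R-R)(aI-S)$. With $V_\zeta=(aI-S)(\zeta I-S)^{-1}$, Cauchy's formula gives
$$\hat S^K-S^K=\frac K{2\pi\mathrm i}\oint\zeta^K\,\hat V_\zeta(\hat R-R)V_\zeta\,d\zeta .$$
The contour is the quadrilateral with vertices $a$, $\mathrm i/2$, $-1+\gamma$ and $-\mathrm i/2$. Its distance from any point $\mu$ of (13) is at least $(a-\mu)/C$, so $\|V_\zeta\|,\|\hat V_\zeta\|\le C$.

On the two right sides, $\zeta=(1-s)a\pm s\mathrm i/2$ with $0\le s\le1$, and $|\zeta|^K\le e^{1-sK/2}$. On the two left sides, $|\zeta|\le1-\gamma$. Thus $K\oint|\zeta|^K|d\zeta|\le C$. The vector $V_\zeta x$ is deterministic, so (11) applies to its real and imaginary parts. Minkowski's inequality now proves (3). ∎

## APPENDIX B: PROOF OF THEOREM 2

### 1) Bounding $\kappa$ by the resistance

Let $F\ne\emptyset$ be removable, and let $W$ be the set of its endpoints. Let $\Lambda$ be the Schur complement onto $W$ of the Laplacian of $G-F$. It is the Laplacian of a weighted graph on $W$. The corresponding Schur complement for $G$ is $\Lambda+L^F$, where $L^F$ is the Laplacian of the edges in $F$. Write $\det'$ for the determinant with one fixed row and the same column removed. The eliminated blocks coincide, so
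$$\tau(G)/\tau(G-F)=\det{}'(\Lambda+L^F)/\det{}'\Lambda. \tag{14}$$

Put $r=\max\{1,r_{\max}\}$. We first show that every cut of $\Lambda$ has weight at least $1/(9r)$, by a dichotomy modeled on [15]. The weight of a cut is $\sum_{ij\in\mathcal E\setminus F}(w_i-w_j)^2$, where $w:\mathcal V\to[0,1]$ is the harmonic extension of the indicator of one part. The function $v=\min\{w,1-w\}$ vanishes on $W$, so this weight is at least $v^TLv$. If $v\ge1/3$ somewhere, then $v^TLv\ge1/(9r)$. Otherwise, since $G-F$ is connected, $w$ jumps by at least $1/3$ across one of its edges.

The Tutte–Nash-Williams theorem [21], in fractional form, states that edge weights with all cuts at least $2c$ dominate $c$ times a convex combination of spanning trees. Thus $\Lambda$ dominates a convex combination of matrices $L^T/(18r)$, where $L^T$ here denotes the Laplacian of a tree $T$ on $W$.

For $P\succeq0$, the map $X\mapsto\log\det(X+P)-\log\det X$ is nonincreasing and convex on positive definite matrices [22]. Indeed, its gradient is $(X+P)^{-1}-X^{-1}\preceq0$, and its Hessian is $X^{-1}\otimes X^{-1}-(X+P)^{-1}\otimes(X+P)^{-1}\succeq0$. Since $\det'L^T=1$, the ratio (14) is at most
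$$\max_T\det{}'(L^T+18rL^F)\le2^{3|F|}(18r)^{|F|}.$$
To see the last inequality, note that the determinant counts weighted spanning trees in a multigraph with at most $3|F|$ edges. Each tree has weight at most $(18r)^{|F|}$. Hence $\kappa\le144r$.

### 2) Deletions

Let $d>2$, $s=2(d-1)/(d-2)$ and $q=2d/(d-2)$. We use the standard passage from isoperimetry to a Sobolev inequality [23]. For $f\ge0$ with small support, apply (1) to the level sets of $f^s$. The Minkowski and Cauchy–Schwarz inequalities give
$$\phi\|f\|_q^s\le\sum_{ij\in\mathcal E}|f_i^s-f_j^s|\le s\sqrt{\Delta\,f^TLf}\;\|f\|_q^{s-1}. \tag{15}$$
For general $f$, subtract a median and apply (15) to the positive and negative parts. Since $\|f\|_\infty\le\|f\|_q$, we obtain $r_{\max}\le4s^2\Delta/\phi^2$. Thus $\kappa\le C$, and Theorem 1 gives the upper bounds in (4) and (5).

For the lower bound in (4), take $K=1$ and let $x$ be the indicator of a node $i$. With probability at least $\epsilon_1$, this node loses an edge, and then $\hat S_{ii}-S_{ii}\ge(\Delta+1)^{-2}$.

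### 3) Additions

Let $x$ be a unit eigenvector of $I-S$ for its smallest positive eigenvalue, which is at most $\lambda_2$. Then $\|Rx\|\ge1-t\lambda_2$. The vector $b=M^{1/2}x$ has zero sum, and $\|b\|^2\le\Delta+1$.

Realize $\hat G$ as the union of $G$ and an $\epsilon_2$-random set of pairs. Send the flow $(b_i-b_j)/\eta$ along each selected pair. Its expected energy is $\|b\|^2/\eta$, and its expected divergence is $b$. The divergence error $z$ is a sum of independent centered terms, one for each pair. Therefore
$$\mathbb E\,z^TL^\dagger z\le r_{\max}\,\epsilon_2\sum_{i<j}(b_i-b_j)^2/\eta^2=r_{\max}\|b\|^2/\eta .$$
Correct this error by the flow of least energy on $G$. The result is a flow $\chi$ on $\hat G$ with $\hat B\chi=b$ and $\mathbb E\|\chi\|^2\le C/\eta$.

The vector $\hat x=\hat M^{-1/2}b$ satisfies $\mathbb E\|\hat x-x\|^2\le\eta$, because each coordinate changes with probability at most $\eta$ and by at most $|x_i|$. Also,
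$$\|\hat R\hat x\|^2\le\|\hat R^2(I-\hat S)\|\,\|\chi\|^2\le\|\chi\|^2/t .$$
Finally, $R=\sum_{k\ge0}t^k(1+t)^{-k-1}S^k$ is a convex combination of powers of $S$. Hence
$$\sqrt\Sigma\ge\big(\mathbb E\|(\hat R-R)x\|^2\big)^{1/2}\ge1-t\lambda_2-\sqrt\eta-C/\sqrt{t\eta}.$$
The choice $t=(\eta\lambda_2^2)^{-1/3}$ proves (5). ∎

## APPENDIX C: PROOF OF THEOREM 3

**(a)** Let $\rho\ge5$ be odd. Take $\rho$ square grids of side $\rho^3$ as *layers*, at the integer heights $|j|\le(\rho-1)/2$. Tile each layer by $\rho\times\rho$ *cells*, and join the centers of vertically adjacent cells. Then $N=\rho^7$, and all degrees are at most six. The cells form $\rho^4$ disjoint connected *columns* of equal size.

*Isoperimetry.* Let $|U|\le N/2$, and let $U_j$ be its part in layer $j$. If each $U_j$ fills at most three quarters of its layer, the square grid inequality [16] gives
$$|\partial U|\ge\sum_j\sqrt{|U_j|/3}\ge\sqrt{|U|/3}.$$
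Otherwise, $U$ meets more than three quarters of the columns and contains at most half of them. At least $\rho^4/4\ge\sqrt{|U|}/4$ columns then contain an edge of $\partial U$.

*The true graph erases a signal.* Let $f$ be the height function. Put $\omega=f^TMf\asymp N\rho^2$ and $x=M^{1/2}f/\sqrt\omega$. By symmetry, $Mf$ sums to zero on each column. It is therefore the divergence of a flow $\chi$ supported on the vertical edges and on one spanning tree in each cell.

There are at most $N$ tree edges, each carrying at most $7\rho^3$. There are at most $N/\rho^2$ vertical edges, each carrying at most $7\rho^4$. Thus $\|\chi\|^2\le C\rho^4\omega$. Since $x=M^{-1/2}B\chi/\sqrt\omega$, (13) gives
$$\|S^Kx\|^2\le C\rho^4\|S^{2K}(I-S)\|\le C\rho^4/K. \tag{16}$$

*The perturbed graph preserves it.* Put $a=\epsilon_1\sqrt{\log\rho}$. We may assume $a\ge1$, since (6) is otherwise trivial. For a cell $c$, let $s_c$ count the consecutive surviving vertical edges directly below its center. Then $\mathbb Es_c^2\le2/\epsilon_1^2$.

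At $\ell_\infty$ distance $k$ from the center of $c$, within its layer, define
$$\varphi_c=\max\{0,\,1-2\log(1+k)/\log\rho\}.$$
This function is one at the center and vanishes on the border of the cell and outside it. Its squared differences over horizontal edges sum to at most $C/\log\rho$.

The function $\hat f=f-\sum_cs_c\varphi_c$ is constant across every surviving vertical edge. Consequently, $\hat x=\hat M^{1/2}\hat f/\sqrt\omega$ satisfies
$$\mathbb E\,\hat x^T(I-\hat S)\hat x\le\frac C{\rho^4a^2},\qquad\mathbb E\|\hat x-x\|^2\le C\epsilon_1+\frac C{\epsilon_1^2\rho^2}\le C\epsilon_1+\frac C{a^2}.$$

Take $K=\lceil\rho^4a\rceil$. Since $(1-\mu^K)^2\le2K(1-\mu)$ on $[-1,1]$, we have $\mathbb E\|(I-\hat S^K)\hat x\|^2\le C/a$. By (16), $\|S^Kx\|^2\le C/a$. The inequality
$$\|(\hat S^K-S^K)x\|\ge1-\|S^Kx\|-2\|\hat x-x\|-\|(I-\hat S^K)\hat x\|$$
now proves (6).

**(b)** If $G$ is a tree, then $\kappa=1$. Otherwise, the projector onto $\ker B$ satisfies $Q\succeq ZZ^T/\|Z\|^2$. For removable $F$, every vector on $F$ extends to a divergence-free flow, so the rows of $Z$ indexed by $F$ are independent. Thus $\det(ZZ^T)_F$ is a positive integer, and
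$$\tau(G-F)/\tau(G)=\det Q_F\ge\|Z\|^{-2|F|}.$$
For a matrix of signed cycle indicators, $\|Z\|^2\le\|Z\|_1\|Z\|_\infty\le\ell m$. ∎

## APPENDIX D: PROOF OF COROLLARY 1

We use the following consequence of the theorems of Gromov, Trofimov, and Coulhon and Saloff-Coste [23, Secs. 4–5]. An infinite connected locally finite transitive graph has linear growth, is quasi-isometric to $\mathbb Z^2$, or satisfies (1) with $d=3$ for all finite sets. In the second case, quasi-isometry invariance gives (1) with $d=2$, one end, and a cycle space spanned by cycles of bounded length.

*Superlinear growth.* Exhaust $\mathcal V$ by finite sets $\mathcal V_n$, with connected complements in the second case. Identify the complement of $\mathcal V_n$ to one node $o$ and discard loops. This gives a finite multigraph $G_n$.

The bounds on $\kappa$ in Appendices B and C hold for multigraphs. In the third case, (15) applied to functions vanishing at $o$ bounds $r_{\max}(G_n)$. In the second, every divergence-free flow on $G_n$ extends through the connected complement to a finitely supported one on $G$. The restrictions of the short cycles therefore span the cycle space of $G_n$. Hence $\sup_n\kappa(G_n)<\infty$ in both cases.

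In $G_n$, call a set small if it omits $o$. The proofs of Lemmas 2 and 3 use only the following properties of small sets:

- They satisfy (1).
- Of any two disjoint sets, one is small.
- Two intersecting small sets do not cover the graph.

All three properties hold here. The degree bound enters only through $\|B\|^2\le2\Delta$, which remains true when the row of $o$ is omitted. Thus Lemma 3 holds on $G_n$ with uniform constants, when divergences are measured on $\mathcal V_n$.

Given $\theta\in\ell^2(\mathcal E)$, apply this lemma to its restrictions. The resulting flows have a weak subsequential limit among square-integrable random flows. The constraints on deleted edges pass to the limit, and both bounds persist by lower semicontinuity. Steps 4 and 5 of Appendix A, with $\epsilon_2=0$, then apply to the bounded operators on $\ell^2(\mathcal V)$.

*Linear growth.* Infinitely many spheres around a node have bounded size. Hence all components of $\hat G$ are almost surely finite when $\epsilon_1>0$. There are also finite sets $U_n$ with $|\partial U_n|/|U_n|\to0$. By transitivity and bounded degree, the expected fraction of nodes of $U_n$ whose component lies inside $U_n$ tends to one.

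Let $x$ be the normalized indicator of $U_n$, and let $K\to\infty$. Then $S^Kx\to0$, while $\hat S^Kx$ tends to the projection of $x$ onto the span of the vectors $\hat M^{1/2}\mathbf 1_W$, where $W$ ranges over the components. Each component $W\subseteq U_n$ contributes at least $|W|/((\Delta+1)|U_n|)$ to the squared norm of this projection. Taking expectations and letting $n\to\infty$ gives $\Sigma\ge1/(\Delta+1)$. ∎

## REFERENCES

[1] T. N. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," in *Proc. ICLR*, 2017.

[2] F. Wu et al., "Simplifying graph convolutional networks," in *Proc. ICML*, 2019.

[3] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph neural network sensitivity under probabilistic error model," in *Proc. EUSIPCO*, 2022.

[4] J. Miettinen, S. A. Vorobyov, and E. Ollila, "Modelling and studying the effect of graph errors in graph signal processing," *Signal Process.*, vol. 189, 2021.

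[5] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] H. Kenlay, D. Thanou, and X. Dong, "On the stability of graph convolutional neural networks under edge rewiring," in *Proc. ICASSP*, 2021.

[7] X. Wang, E. Ollila, and S. A. Vorobyov, "Graph convolutional neural networks sensitivity under probabilistic error model," arXiv:2203.07831.

[8] Z. Gao, E. Isufi, and A. Ribeiro, "Stability of graph convolutional neural networks to stochastic perturbations," *Signal Process.*, vol. 188, 2021.

[9] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, and X. Dong, "On the stability of graph convolutional neural networks: A probabilistic perspective," in *Proc. NeurIPS*, 2025.

[10] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[11] N. Berger and M. Biskup, "Quenched invariance principle for simple random walk on percolation clusters," *Probab. Theory Related Fields*, vol. 137, 2007.

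[12] S. Armstrong and P. Dario, "Elliptic regularity and quantitative homogenization on percolation clusters," *Comm. Pure Appl. Math.*, vol. 71, 2018.

[13] G. Pete, "A note on percolation on $\mathbb Z^d$: Isoperimetric profile via exponential cluster repulsion," *Electron. Commun. Probab.*, vol. 13, 2008.

[14] H. Duminil-Copin, S. Goswami, A. Raoufi, F. Severo, and A. Yadin, "Existence of phase transition for percolation using the Gaussian free field," *Duke Math. J.*, vol. 169, 2020.

[15] P. Easo, F. Severo, and V. Tassion, "Counting minimal cutsets and $p_c<1$," arXiv preprint, 2024.

[16] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, 1991.

[17] M. Dereziński and M. K. Warmuth, "Reverse iterative volume sampling for linear regression," *J. Mach. Learn. Res.*, vol. 19, 2018.

[18] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, 2011.

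[19] R. Lyons and J. E. Steif, "Stationary determinantal processes: Phase multiplicity, Bernoullicity, entropy, and domination," *Duke Math. J.*, vol. 120, 2003.

[20] D. R. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, vol. 43, 1996.

[21] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[22] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[23] W. Woess, *Random Walks on Infinite Graphs and Groups*. Cambridge Univ. Press, 2000.
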